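# Sharp Trajectory Bounds for Empirical and Inductive Gradient Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) learn fine detail slowly because the spectrum of their Neural Tangent Kernel (NTK) is uneven. Gradient adjustment balances this spectrum with a matrix built from the NTK, from the current empirical NTK (eNTK), or, in Inductive Gradient Adjustment (IGA), from one sample in each group of inputs. Shi et al. showed that the first two choices agree asymptotically for one step, with an error depending on the data size and an eigengap. We bound the distance of all three from the intended linear dynamics along the training trajectory. Consider a two-layer network of width $m$, an acceleration factor $L$, groups of diameter $h$, and a residual of bounded kernel norm. Up to logarithms, the errors of the three schemes are $\sqrt{L/m}$, $1/\sqrt m$ and $1/\sqrt m+\sqrt L\,h$. The bounds involve no eigengap, least eigenvalue or data size, and they hold until the residual itself is of that order. We prove matching lower bounds. In particular, the eNTK realizes the intended spectrum more accurately than the exact NTK in the worst case.

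## 1. Introduction

An INR stores a signal in the weights of a network that maps coordinates to values. Gradient descent fits the components belonging to large NTK eigenvalues first (Jacot et al., 2018; Arora et al., 2019). To counter this spectral bias, Geifman et al. (2024) multiply the residual by a matrix that reshapes the NTK spectrum. The NTK is rarely available, so Shi et al. (2025) build the matrix from the eNTK. Their IGA method goes further and uses a small sample of the inputs, chosen anew at every step.

The main theorem of Shi et al., their Theorem 3.1, states that an eNTK-based step approaches an NTK-based step as the width grows. It gives no explicit width, and its error is proportional to the number $N$ of inputs and to an inverse eigengap. Both factors matter for INRs. Images have very many pixels, and symmetric inputs, such as equispaced points on a circle, produce repeated eigenvalues. Their Theorem 3.2 concerns a step of *unadjusted* gradient descent, so the IGA update is covered by neither theorem.

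In this paper, we compare adjusted Jacobians in norms weighted by the kernel, without matching eigenvectors. This yields three contributions.

- We give one non-asymptotic trajectory bound for NTK-based adjustment, eNTK-based adjustment and IGA. It allows singular kernels and arbitrary adaptive sampling. The required width is nearly linear in the acceleration factor and independent of $N$.
- We extend the bound to all times in two settings, one of which is that of Shi et al. There we also prove that IGA converges to zero training error.
- We show that the three worst-case rates are optimal up to logarithms. This separates eNTK-based from NTK-based adjustment by a factor of about $\sqrt L$.

## 2. Related Work

**Gradient adjustment.** Balancing the leading eigenvalues of a fixed kernel is the idea of EigenPro (Ma and Belkin, 2017). Abedsoltan et al. (2023) analyze its Nyström approximation, also for a fixed kernel. For networks, the closest result besides Shi et al. is that of Geifman et al. (2024). They prove that a *fixed* transformation matrix yields the expected linear dynamics, for a positive definite NTK and an unspecified large width. They allow several hidden layers, which we do not. Hidekel and Raviv (2026) approximate spectral balancing in a Fourier basis. They give a gap-free bound between two transformation matrices, but no bound between training trajectories.

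**Spectral bias and training dynamics.** Zhang et al. (2019) and Cai et al. (2019) prove convergence when the eNTK is fully inverted, at widths polynomial in $N$ and the inverse least eigenvalue. Cayci (2024, 2025) bounds the loss of damped Gauss–Newton methods, in the later paper without positive definiteness. Jiang et al. (2026) describe the modewise rates of these methods at infinite width. Boix-Adserà and Littwin (2023) give tight linearization bounds for unadjusted gradient flow. We know of no earlier sharp trajectory bound for a transformation recomputed from the full or sampled eNTK.

**Techniques.** Spectral filters of the current Jacobian are classical in nonlinear inverse problems. Our simultaneous induction on parameters and residuals follows Hanke et al. (1995) and Jin (2010). Concentration relative to a ridge-regularized kernel comes from the analysis of random features (Rudi and Rosasco, 2017; Nguyen and Mücke, 2023). The logarithmic estimate for Lipschitz functions of matrices is due to Aleksandrov and Peller (2010).

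## 3. Method

We first describe the intended dynamics and the three schemes that approximate it. We then state the bounds and apply them to the constructions used in practice.

### 3.1 Connecting spectral rules with training dynamics

For data $(x_i,y_i)_{i=1}^N$ with $x_i\in\mathbb R^d$, let
$$r(\Theta)=N^{-1/2}\big(f(x_i;\Theta)-y_i\big)_{i=1}^N,$$
so that $\|r\|^2$ is the mean squared error. Let $J(\Theta)\in\mathbb R^{N\times q}$ be its Jacobian, and write $r_t,J_t$ for the values at step $t$. The eNTK is $\tilde K_t=J_tJ_t^\top$. The NTK is $K=\mathbb E\tilde K_0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$.

A *spectral rule* maps a kernel matrix $H=\sum_i s_i^2v_iv_i^\top$ to the transformation matrix
$$S(H)=\sum_i\omega_i^{-2}v_iv_i^\top .$$
The learning rate is included. In the notation of Shi et al., $\omega_i^{-2}=\eta g_i(s_i^2)/s_i^2$. The intended dynamics is
$$\bar r_t=(I-G)^tr_0,\qquad G=KS(K).\tag{1}$$
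The basic example is *clipping*, $\omega_i=\max(s_i,L^{-1/2})$. It gives the $i$-th mode the rate $\min(L\lambda_i,1)$, so we call $L$ the acceleration factor.

### 3.2 Three gradient adjustments

Each scheme has the form
$$\Theta_{t+1}=\Theta_t-J_t^\top S_tr_t.\tag{2}$$
NTK-based adjustment uses $S_t=S(K)$, and eNTK-based adjustment uses $S_t=S(\tilde K_t)$.

For IGA, the inputs are listed in $n$ groups of $p$ points, each group of diameter at most $h/\sqrt d$. At every step one point $x^j$ is selected from each group. Let $J_e$ have rows $n^{-1/2}\nabla_\Theta f(x^j;\Theta_t)^\top$. Then
$$S_t=S(J_eJ_e^\top)\otimes I_p,$$
which is Eq. 4 of Shi et al. in our normalization. For the first two schemes we set $h=0$.

### 3.3 Theoretical Analysis

We study two-layer networks under the activation assumptions of Shi et al. Appendix A.1 defines *regular* and *strongly regular* rules. Clipping is strongly regular. Below, $\tilde O$ hides powers of $\log m$.

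**Theorem 3.1 (informal).** *Suppose that $r_0$ has bounded kernel norm, $m\gtrsim L\log^7m$ and $Lh^2\lesssim1$. With high probability, a strongly regular rule satisfies the bounds in the middle column below, for all such signals and all sampling strategies at once. They hold up to an explicit time $T$, at which $\|r_T\|$ itself obeys the same bound.*

| Scheme | $\lVert r_t-\bar r_t\rVert$ | Worst case over $t$ is at least (Theorem 4.1) |
|---|---|---|
| NTK-based | $\tilde O\big(m^{-1/2}(1+\sqrt{L/t})\big)$ | $\Omega(\sqrt{L/m})$ |
| eNTK-based | $\tilde O(m^{-1/2})$ | $\Omega(m^{-1/2})$ |
| IGA | $\tilde O(m^{-1/2})+O\big(h(1+\sqrt{L/t})\big)$ | $\Omega(m^{-1/2}+\sqrt L\,h)$ |

*For a regular rule, every scheme has error $\tilde O\big((m^{-1/2}+h)(1+\sqrt{L/t})\big)$.*

The triangle inequality compares any two schemes, and projection gives the same bound for each eigendirection or Fourier band. The factor $\sqrt{L/t}$ comes from building the transformation from one Jacobian and applying it with another. The eNTK-based scheme has no such mismatch.

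**Theorem 3.2 (informal).** *The bound at time $T$ persists for all later times in either of two cases.*

*(a) The least eigenvalue satisfies $\lambda_N\gtrsim m^{-1/2}\log^3m$. All three schemes then converge geometrically to zero training error.*

*(b) The output weights are frozen, and the scheme is eNTK-based with a fixed filter such as clipping. No condition on $\lambda_N$ is needed.*

In the regime of Shi et al., $K\succ0$ is fixed and $m\to\infty$, so case (a) applies. The NTK-based and eNTK-based residuals then differ by $O(m^{-1/2}\log^3m)$ *uniformly over all $t\ge0$*.

### 3.4 Implementation Details

**Sampling strategy.** Only the diameter of the groups enters the bounds. Sampling the largest residual is therefore covered, and residuals within a group need not be close during training. The condition $Lh^2\lesssim1$ says how much acceleration a given patch size supports.

**Construction strategy.** Appendix C verifies regularity for clipping, Levenberg–Marquardt damping, and both constructions of Shi et al. It also treats their general Lipschitz families $\{g_i\}$, provided that equal eigenvalues receive equal, positive rates.

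## 4. Analysis on Simple Function Approximation

Fitting affine functions already attains the rates of Theorem 3.1.

**Theorem 4.1 (informal).** *For clipping, each entry in the last column of the table is attained after one step by some problem of bounded kernel norm. The bound $\Omega(\sqrt{L/m})$ also holds for the distance between the NTK-based and eNTK-based residuals.*

The bounds $\Omega(\sqrt{L/m})$ and $\Omega(\sqrt L\,h)$ remain valid when these quantities are large. Thus, in the worst case, $m\gtrsim L$ is necessary for the first two schemes to agree, and $Lh^2\lesssim1$ is necessary for IGA to follow (1). Appendix B gives the examples.

## 5. Conclusion

We determined, up to logarithms, the worst-case trajectory error of three gradient adjustments in terms of width, acceleration and group diameter. The lower bounds concern the maximum over time at kernel norm of order one. We do not claim optimality at each separate step or in the kernel norm. ReLU activations, deeper networks, Adam, and times beyond $T$ outside Theorem 3.2 are not covered.

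## Impact Statement

This paper analyzes existing training methods mathematically and introduces no data or trained models.

## References

- Abedsoltan, Pandit, Rademacher, Belkin (2023). On the Nyström approximation for preconditioning in kernel machines. arXiv:2312.03311.
- Aleksandrov, Peller (2010). Operator Hölder–Zygmund functions. *Adv. Math.* 224. The estimate used here is restated in Section 1 of arXiv:1104.3553.
- Arora, Du, Hu, Li, Wang (2019). Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- Boix-Adserà, Littwin (2023). Tight conditions for when the NTK approximation is valid. *TMLR*.
- Cai et al. (2019). Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675.
- Cayci (2024). A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031.
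- Cayci (2025). Non-asymptotic optimization and generalization bounds for stochastic Gauss-Newton in overparameterized models. arXiv:2511.03972.
- Geifman, Barzilai, Basri, Galun (2024). Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. *TMLR*.
- Hanke, Neubauer, Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72.
- Hidekel, Raviv (2026). Fast INR training by NTK preconditioning without the NTK. arXiv:2612.31098.
- Hsu, Kakade, Zhang (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17. We use Theorem 4 of arXiv:1104.1672.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- Jiang, Voronin, Cyr, Southworth (2026). On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162.
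- Jin (2010). A general convergence analysis on inexact Newton method for nonlinear inverse problems. arXiv:1010.3435.
- Ma, Belkin (2017). Diving into the shallows: A computational perspective on large-scale shallow learning. *NeurIPS*.
- Nguyen, Mücke (2023). Random feature approximation for general spectral methods. arXiv:2308.15434.
- Rudi, Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- Shi, Chen, Zhang, Gu (2025). Inductive gradient adjustment for spectral bias in implicit neural representations. *ICML*; arXiv:2410.13271.
- Silverstein (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.
- Zhang, Martens, Grosse (2019). Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*.

# Appendix

Section A states and proves Theorems 3.1 and 3.2 formally. Section B proves Theorem 4.1, and Section C checks the regularity of specific rules.

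## A. Theoretical Analysis

### A.1 Analysis framework

**Network.** Let $\|x_i\|\le1$, $m\ge3$, and
$$f(x;\Theta)=m^{-1/2}\sum_{l=1}^ma_l\,\sigma(w_l^\top x+b_l),$$
where $|\sigma(0)|$, $\|\sigma'\|_\infty$ and $\operatorname{Lip}(\sigma')$ are at most $\kappa$. The initial neurons $\theta_l=(a_l,w_l,b_l)$ are i.i.d., with $\mathbb E\exp(\langle\theta_l,v\rangle^2/\kappa^2)\le2$ for all unit vectors $v$. This includes Gaussian initialization. Either all parameters are trained, or the $a_l$ are frozen and their columns are omitted from $J$. Unmarked matrix norms are operator norms.

**Rules.** Fix $L,\Lambda\ge1$ and put $\nu=L^{-1/2}$. A *profile* is a $\Lambda$-Lipschitz function $\omega$ on $[0,\infty)$ with
$$\max(s,\nu)\le\omega(s)\le\Lambda\max(s,\nu).$$
Let $H\succeq0$ have size $n\le N$ and eigenvalues $s_1^2\ge\dots\ge s_n^2$, with $s_i\ge0$. Put $s_i=0$ for $i>n$, and
$$\operatorname{dist}(H)=\max_{i\le N}\big|s_i-\sqrt{\lambda_i}\big|.$$
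The numbers $\omega_i$ of a rule may depend on $i$ and on the whole spectrum of $H$. The rule is *$(L,\Lambda)$-regular* if there is a profile such that, whenever $\operatorname{dist}(H)\le\nu/\Lambda$,
$$|\omega_i-\omega(s_i)|\le\Lambda\operatorname{dist}(H)\,\omega(s_i)/\nu\qquad(i\le n).$$
It is *strongly regular* if this holds without the factor $\omega(s_i)/\nu$. It is a *fixed filter* if $\omega_i=\omega(s_i)$ for all $H$. In every case $S(K)=\omega(K^{1/2})^{-2}$, so $0\preceq G\preceq I$.

**Hypotheses.** For $1\le R\le m^{1/4}$, define
$$\delta=\frac{R\log^3m}{\sqrt m},\qquad\Delta=\delta+h,\qquad\varepsilon=\sqrt L\,\Delta,\qquad T=\lfloor c_0/\varepsilon^2\rfloor .$$
We assume
$$r_0^\top(K+\delta^2I)^{-1}r_0\le R^2,\qquad L\delta^2\log m\le c,\qquad Lh^2\le c.\tag{H}$$
Set $\mu=h$ if the rule is strongly regular and the scheme is eNTK-based or IGA. Otherwise set $\mu=\Delta$. The error scale is
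$$\mathcal E(t)=\Delta+\mu\sqrt{L/t}.$$

The first condition in (H) holds if $r_0=K^{1/2}u$ with $\|u\|\le R$. In particular, if the initial output is subtracted from the network, it holds for every $N$ when the signal has norm at most $R$ in the reproducing kernel space of the NTK. This subtraction only changes the labels, and our results are uniform over labels.

All constants depend only on $\kappa$ and $\Lambda$. The value of $C$ may change between lines. The constant $c_0\le1$ is fixed in Lemma A.4, and $c$ is then chosen sufficiently small. Note that $\varepsilon\le2\sqrt c$.

**Known results.** We use two published inequalities and one classical fact.

**(F1)** (Hsu et al., 2012.) Let $X_1,\dots,X_m$ be i.i.d. centered symmetric matrices with $\lambda_{\max}(X_l)\le b$, $\|\mathbb EX_l^2\|\le v$ and $\operatorname{tr}\mathbb EX_l^2\le vk$. For $z>0$,
$$\Pr\Big[\lambda_{\max}\Big(\frac1m\sum_lX_l\Big)>\sqrt{\frac{2vz}m}+\frac{bz}{3m}\Big]\le\frac{kz}{e^z-z-1}.$$

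**(F2)** (Aleksandrov and Peller, 2010.) If $X,Y$ are symmetric with spectra in $[a,b]$ and $\|X-Y\|\le\gamma\le b-a$, then, with an absolute constant $C$,
$$\|\chi(X)-\chi(Y)\|\le C\operatorname{Lip}(\chi)\,\gamma\Big(1+\log\frac{b-a}\gamma\Big).$$

**(F3)** For symmetric $X,Y$, we have $\|\chi(X)-\chi(Y)\|_F\le\operatorname{Lip}(\chi)\|X-Y\|_F$. Indeed, between eigenvectors $u$ of $X$ and $v$ of $Y$, with eigenvalues $\alpha$ and $\beta$, the two differences have entries $(\chi(\alpha)-\chi(\beta))u^\top v$ and $(\alpha-\beta)u^\top v$.

Both (F2) and (F3) apply to complex-valued $\chi$, the first by taking real and imaginary parts.

### A.2 Basic Lemmas

Lemma A.1 is the only probabilistic step. Lemmas A.2 and A.3 control the Jacobian and its adjusted version, and Lemma A.4 propagates these estimates through time.

**Lemma A.1.** *We have $\operatorname{tr}K\le C$. With probability at least $1-C/m$, the initialization satisfies*
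$$\max_l|a_l|\le C\sqrt{\log m},\qquad\frac1m\sum_l\Big(a_l^4+\frac{\|w_l\|^4}{d^2}\Big)\le C,\qquad\|\tilde K_0^{1/2}-K^{1/2}\|\le\frac{C\log^2m}{\sqrt m}.$$

*Proof.* We may assume that $m$ is large. The first bound is a union bound. The second follows from Chebyshev's inequality, since $\mathbb Ea_l^8\le C$ and $\mathbb E\|w_l\|^8\le Cd^4$.

The gradient of $f$ in $\theta_l$ is $m^{-1/2}\phi(x,\theta_l)$, where
$$\phi(x,\theta)=\big(\sigma(z),\,a\sigma'(z)x,\,a\sigma'(z)\big),\qquad z=w^\top x+b.$$
The first coordinate is omitted if $a$ is frozen. Thus $\tilde K_0=m^{-1}\sum_lH_l$ for i.i.d. matrices $H_l\succeq0$ with
$$Y_l:=\operatorname{tr}H_l\le C\Big(1+a_l^2+\frac1N\sum_i(w_l^\top x_i+b_l)^2\Big).$$
Jensen's inequality gives $\mathbb Ee^{Y_l/C}\le C$, and hence $\operatorname{tr}K\le C$.

Take $\ell=C\log m$, $H_l'=H_l\mathbf 1_{Y_l\le\ell}$ and $K'=\mathbb EH_l'$. For a large enough constant, $\|K-K'\|\le m^{-2}$, and all $H_l'$ equal $H_l$ with probability at least $1-1/m$.

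Fix $s\in[m^{-1/2},1]$. Let $W=(K+s^2I)^{-1/2}$ and $X_l=W(H_l'-K')W$. Then
$$\|X_l\|\le\ell/s^2,\qquad\mathbb EX_l^2\preceq(\ell/s^2)\,WKW.$$
Apply (F1) to $\pm X_l$ with $b=v=\ell/s^2$, $k=Cm$ and $z=4\log m$, and take a union bound over dyadic $s$. With probability at least $1-C/m$, every such $s$ satisfies
$$\|W(\tilde K_0-K)W\|\le C\Big(\frac{\log m}{s\sqrt m}+\frac{\log^2m}{s^2m}\Big).$$
Rounding $s$ to a dyadic value changes $(K+s^2I)/s$ by a factor of at most 2. So, for some $\gamma=C\log m/\sqrt m$,
$$\pm(\tilde K_0-K)\preceq(\gamma/s)(K+s^2I)\qquad(2\gamma\le s\le1).$$

Put $Z_s=(K+s^2I)^{-1}-(\tilde K_0+s^2I)^{-1}$. We always have $\|Z_s\|\le s^{-2}$. The last display gives $\|Z_s\|\le2\gamma s^{-3}$ on $[2\gamma,1]$. Its case $s=1$ and the resolvent identity give $\|Z_s\|\le C\gamma s^{-4}$ for $s\ge1$. Therefore
$$\|\tilde K_0^{1/2}-K^{1/2}\|=\Big\|\frac2\pi\int_0^\infty s^2Z_s\,ds\Big\|\le C\gamma\log m.\qquad\blacksquare$$

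From now on we work on this event, with a regular rule satisfying (H). By adding parameters on which $f$ does not depend, we may assume $q\ge N$. Write $J_0=\tilde K_0^{1/2}O$ with $OO^\top=I$, and define
$$B=K^{1/2}O,\qquad P=B^\top S(K),\qquad V=(BB^\top+\nu^2I)^{1/2},\qquad U=(B^\top B+\nu^2I)^{1/2}.$$
Then $BB^\top=K$, $BP=G$ and $\|J_0-B\|\le C\log^2m/\sqrt m$. Let $\mathcal B$ be the ball of radius $10R$ about $\Theta_0$. Let $Q=I_n\otimes(\mathbf 1_p/\sqrt p)$, which is an isometry.

**Lemma A.2.** *For every $\Theta\in\mathcal B$ and every choice of sampled points,*
$$\|J(\Theta)-J_0\|_F\le C\delta,\qquad\|J(\Theta)-B\|\le C\delta/\log m,\qquad\|J(\Theta)-QJ_e(\Theta)\|_F\le Ch.$$

*Proof.* The assumptions on $\sigma$ give, for $\theta=(a,w,b)$,
$$\|\phi(x,\theta')-\phi(x,\theta)\|\le C(1+|a|)\|\theta'-\theta\|.\tag{3}$$
Square this at the initial neurons and average over neurons and inputs. We get $\|J(\Theta)-J_0\|_F\le CR\sqrt{\log m/m}$, which proves the first two bounds.

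Similarly,
$$\|\phi(x,\theta)-\phi(x',\theta)\|^2\le C(1+a^2)(1+\|w\|^2)\|x-x'\|^2\le Cd\Big(1+a^4+\frac{\|w\|^4}{d^2}\Big)\|x-x'\|^2.$$
On $\mathcal B$, the average of the last bracket over neurons is at most $C(1+R^4/m)\le C$. The matrix $QJ_e$ is $J$ with each input replaced by the sample of its group. This proves the third bound. ∎

**Lemma A.3.** *Let $\Theta_t\in\mathcal B$ and $P_t=J_t^\top S_t$. For each scheme, $S_t\succeq C^{-1}I$ and $\|S_t^{1/2}B\|^2\le3/2$. Moreover,*
$$P_t-P=F_t'+F_t'',\qquad\|UF_t'V\|\le C\Delta,\qquad\|F_t''V\|\le C\mu/\nu.$$
*In particular, $\|(P_t-P)V\|\le C\varepsilon$.*

*Proof.* Let $A$ be $B$, $J_t$ or $QJ_e$ in the three schemes respectively, taking $p=1$ and $Q=I$ in the first two. The rule is applied to $H=Q^\top AA^\top Q=\sum_is_i^2v_iv_i^\top$, and $S_tQ=QS(H)$. Lemma A.2 and Weyl's inequality for singular values give
$$\|J_t-A\|\le C\mu,\qquad\operatorname{dist}(H)\le\|A-B\|\le C\Delta\le\nu/\Lambda.$$
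Hence $\alpha_i:=|\omega_i/\omega(s_i)-1|\le C\varepsilon\le1/2$. It follows that $C^{-1}I\preceq S_t\preceq4\nu^{-2}I$, and that
$$\|S_t^{1/2}B\|\le\max_i\frac{s_i}{\omega_i}+\frac2\nu\|A-B\|\le1+C\varepsilon.$$
This proves the first two claims. It also gives $\|S_t^{1/2}V\|\le C$, and therefore $\|S_tV\|\le C/\nu$.

Let $\Psi(A)=A^\top\omega\big((AA^\top)^{1/2}\big)^{-2}$, so that $P=\Psi(B)$. Decompose
$$P_t-P=\underbrace{(J_t-A)^\top S_t}_{F_1}+\underbrace{A^\top S_t-\Psi(A)}_{F_2}+\underbrace{\Psi(A)-\Psi(B)}_{F_3}.$$

*The term $F_1$.* The bounds above give $\|F_1V\|\le C\mu/\nu$.

*The term $F_2$.* Write $A=\sum_{s_i>0}s_i(Qv_i)o_i^\top$ with orthonormal $o_i$. Then
$$F_2=\sum_{s_i>0}s_i\big(\omega_i^{-2}-\omega(s_i)^{-2}\big)\,o_i(Qv_i)^\top,\qquad|\omega_i^{-2}-\omega(s_i)^{-2}|\le\frac{C\alpha_i}{\omega(s_i)^2}.$$
Define $U_A,V_A$ like $U,V$, with $A$ in place of $B$. Since
$$\|Vx\|\le\|V_Ax\|+\|A-B\|\,\|x\|\le2\|V_Ax\|,$$
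we have $\|V_A^{-1}V\|\le2$. Likewise $\|UU_A^{-1}\|\le2$. Thus
$$\|F_2V\|\le C\max_i\alpha_i\le C\Delta/\nu,\qquad\|UF_2V\|\le C\max_i\alpha_is_i.$$
For a strongly regular rule, the last quantity is at most $C\Delta$.

*The term $F_3$.* It vanishes in the NTK-based scheme. In the other two, $\|A-J_0\|_F\le C\Delta$. Define
$$\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\psi(x)=\frac x{\omega(|x|)^2},\qquad\chi(x)=(x+\mathrm i\nu)^2\psi(x).$$
With $M=\max(|x|,\nu)$, we have $|x+\mathrm i\nu|\le\sqrt2M$, $|\psi|\le1/M$, and $|\psi'|\le3\Lambda/M^2$ almost everywhere. So $\operatorname{Lip}(\chi)\le9\Lambda$, *independently of $\nu$*. Apply (F3) to $\hat A,\hat J_0$ and (F2) to $\hat J_0,\hat B$, whose norms are at most $C$. This gives
$$\|\chi(\hat A)-\chi(\hat B)\|\le C\Delta+C\log^3m/\sqrt m\le C\Delta.$$

Let $Z_A=\hat A+\mathrm i\nu I$, $Z_B=\hat B+\mathrm i\nu I$ and $E=\hat A-\hat B$. Substituting $Z_B=Z_A-E$ on both sides of $\psi(\hat A)$ gives
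$$Z_B\big(\psi(\hat A)-\psi(\hat B)\big)Z_B=\chi(\hat A)-\chi(\hat B)-E\psi(\hat A)Z_A-Z_A\psi(\hat A)E+E\psi(\hat A)E.$$
The last three terms have total norm at most $2\sqrt2\|E\|+\|E\|^2/\nu\le C\Delta$.

The matrix $Z_B$ is normal, with modulus $\operatorname{diag}(V,U)$. Replacing it by its modulus does not change the norm of the left side. The lower left block of the resulting matrix is $UF_3V$, so $\|UF_3V\|\le C\Delta$.

Put $F_3$ into $F_t'$ and $F_1$ into $F_t''$. Put $F_2$ into $F_t'$ if the rule is strongly regular, and into $F_t''$ otherwise. The final claim follows from $\|U^{-1}\|\le1/\nu$ and $\mu\le\Delta$. ∎

**Lemma A.4.** *Let $\rho=2R$. Suppose that $\|\Theta_{t_0}-\Theta_0\|\le6R$ and $r_{t_0}=K^{1/2}u+e$, where $\|u\|\le\rho$ and $\|e\|\le\rho\delta$. Then, for $1\le t\le T$,*
$$\|r_{t_0+t}-(I-G)^tr_{t_0}\|\le CR\,\mathcal E(t),\qquad\text{and}\qquad\|(I-G)^Tr_{t_0}\|\le CR\,\mathcal E(T).$$

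*Proof.* Count time from $t_0$, keeping $B$ and $\mathcal B$ unchanged. We may assume $\varepsilon^2\le c_0$, so $c_0/(2\varepsilon^2)\le T\le m$.

*Step 1: the linear dynamics.* Let $M_k=(I-PB)^k$. For a singular value $s$ of $B$, put $g=s^2/\omega(s)^2\in[0,1]$. Then
$$g(1-g)^k\le\frac1{k+1},\qquad\sqrt g\,(1-g)^k\le\frac1{\sqrt{k+1}},\qquad\frac s{\sqrt{s^2+\nu^2}}\le\Lambda\sqrt g.$$
Also, $s\le\Lambda\nu\sqrt g$ if $s\le\nu$, and $g\ge\Lambda^{-2}$ if $s>\nu$. The singular value decomposition of $B$ now gives
$$\|M_k\|\le1,\qquad\|M_kP\|\le\frac1{\nu\sqrt{k+1}},\qquad\|BM_kP\|\le\frac1{k+1},\tag{4}$$
$$\|V^{-1}BM_k\|=\|BM_kU^{-1}\|\le\frac\Lambda{\sqrt{k+1}},\qquad\|BM_k\|\le\frac{\Lambda\nu}{\sqrt{k+1}}+Ce^{-k/\Lambda^2}.\tag{5}$$

Define $\bar z_t=-\sum_{k<t}M_kPr_0$. Then $\bar r_t=r_0+B\bar z_t$ and $\bar z_{t+1}=\bar z_t-P\bar r_t$. The matrix $\sum_{k<t}M_kPK^{1/2}$ has singular values $1-(1-g)^t$, and $(I-G)^tK^{1/2}=BM_tO^\top$. Hence
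$$\|\bar z_t\|\le\rho+2\rho\varepsilon\sqrt t,\qquad\|V^{-1}\bar r_t\|\le\frac{\Lambda\rho}{\sqrt{t+1}}+\rho\varepsilon.\tag{6}$$

*Step 2: the induction.* Let $z_t$ be the parameter displacement since the starting time. We claim that, for $0\le t\le T$,
$$\|z_t\|\le2\rho,\qquad\|V^{-1}r_t\|\le\frac{2\Lambda\rho}{\sqrt{t+1}}.\tag{7}$$
When the first inequality holds, the segment from the starting point to the current point lies in $\mathcal B$. Integrating $J$ along it and using Lemma A.2 gives
$$r_t=r_0+Bz_t+\xi_t,\qquad\|\xi_t\|\le C\rho\delta/\log m.$$

Assume (7) at all times $\tau<t$. The difference $D_\tau=z_\tau-\bar z_\tau$ satisfies
$$D_{\tau+1}=(I-PB)D_\tau-P\xi_\tau-(P_\tau-P)r_\tau.$$
Writing $k=t-1-\tau$ in all sums below, we obtain
$$D_t=-\sum_{\tau<t}M_k\big[P\xi_\tau+(P_\tau-P)r_\tau\big].$$
By (4), (7) and Lemma A.3, $\|D_t\|\le C\rho\varepsilon\sqrt t$. With (6), this proves the first part of (7) at time $t$, if $c_0$ is small. We may therefore write
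$$r_t-\bar r_t=\Big(\xi_t-\sum_{\tau<t}BM_kP\xi_\tau\Big)-\sum_{\tau<t}BM_k(P_\tau-P)r_\tau.\tag{8}$$
The bracket has norm at most $C\rho\delta$, by (4) and $T\le m$. For the other sum we use
$$\sum_{\tau<t}\frac1{\sqrt{(k+1)(\tau+1)}}\le\int_0^t\frac{dx}{\sqrt{x(t-x)}}\le\pi.\tag{9}$$
Multiply (8) by $V^{-1}$ and apply (5), (7), (9) and Lemma A.3. This yields $\|V^{-1}(r_t-\bar r_t)\|\le C\rho\varepsilon$. Since $\varepsilon^2(t+1)\le2c_0$, the second part of (7) follows from (6), again if $c_0$ is small. The constants $C$ so far do not depend on $c_0$. We now fix $c_0$, which completes the induction.

*Step 3: the error.* Split $P_\tau-P$ in (8) according to Lemma A.3. By (5), (7) and (9),
$$\sum_{\tau<t}\|BM_kU^{-1}\|\,\|UF_\tau'V\|\,\|V^{-1}r_\tau\|\le C\rho\Delta.$$
Since $(k+1)(\tau+1)\ge t$, we have $\sum_{\tau<t}e^{-k/\Lambda^2}(\tau+1)^{-1/2}\le C/\sqrt t$. Therefore
$$\sum_{\tau<t}\|BM_k\|\,\|F_\tau''V\|\,\|V^{-1}r_\tau\|\le\frac{C\rho\mu}\nu\Big(\nu+\frac1{\sqrt t}\Big).$$
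Together with (8), these estimates prove the first assertion.

*Step 4: the terminal residual.* By (5),
$$\|\bar r_T\|\le C\rho\big(\nu/\sqrt T+e^{-T/\Lambda^2}+\delta\big),$$
and $\nu/\sqrt T\le C\Delta$. If $h\le\delta$, then (H) gives $T\ge\Lambda^2\log m$ for small $c$, so the exponential is at most $1/m\le\delta$. If $h>\delta$, then $\Delta\le2\mu$, and
$$e^{-T/\Lambda^2}\le C/T\le C\varepsilon/\sqrt T\le C\mu\sqrt{L/T}.$$
This proves the second assertion. ∎

### A.3 Proof of Theorem 3.1

**Theorem A.5 (formal version of Theorem 3.1).** *There are $C,c,c_0>0$, depending only on $\kappa$ and $\Lambda$, such that the following holds with probability at least $1-C/m$. For every $(L,\Lambda)$-regular rule, all labels, groups and $R\in[1,m^{1/4}]$ satisfying (H), and every sequence of sampled points, each of the three schemes satisfies*
$$\|r_t-\bar r_t\|\le CR\,\mathcal E(t)\quad(1\le t\le T),\qquad\|r_T\|+\|\bar r_T\|\le CR\,\mathcal E(T).$$

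*Proof.* The event of Lemma A.1 depends only on the inputs and the initialization. Put
$$u=K^{1/2}(K+\delta^2I)^{-1}r_0,\qquad e=\delta^2(K+\delta^2I)^{-1}r_0.$$
Then $r_0=K^{1/2}u+e$, and (H) gives $\|u\|^2+\|e\|^2/\delta^2\le R^2$. Apply Lemma A.4 with $t_0=0$. ∎

### A.4 Proof of Theorem 3.2

**Theorem A.6 (formal version of Theorem 3.2).** *In the setting of Theorem A.5, we have $\|r_t\|+\|\bar r_t\|\le CR\,\mathcal E(T)$ for all $t\ge T$ in either of the following cases.*

*(a) $\lambda_N\ge C_1\delta$ for a sufficiently large $C_1=C_1(\kappa,\Lambda)$. In this case also $\|r_t\|\le CR(1-\lambda_N/C)^t$ for all $t\ge0$.*

*(b) The $a_l$ are frozen, the scheme is eNTK-based, and the rule is a fixed filter.*

*Proof.* The norm $\|\bar r_t\|$ is nonincreasing, so only $r_t$ needs to be bounded.

(a) Let
$$u_t=K^{-1/2}r_t,\qquad\Gamma_t=K^{1/2}S_tK^{1/2},\qquad q_t=u_t^\top\Gamma_tu_t.$$
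Since $\delta^2\le\lambda_N$, (H) gives $\|u_0\|\le2R$. On $\mathcal B$, Lemma A.2 gives
$$\|K^{-1/2}J-O\|\le\zeta:=C\delta/\sqrt{\lambda_N}\le C\sqrt{\lambda_N}/C_1.$$
We take $C_1$ large enough that $\zeta\le1/3$.

We show by induction that $\|u_t\|\le\|u_0\|$ and $\|\Theta_t-\Theta_0\|\le6R$. We may assume $u_t\ne0$. Lemma A.3 gives $(\lambda_N/C)I\preceq\Gamma_t\preceq\frac32I$. The step
$$\Theta_{t+1}-\Theta_t=-(K^{-1/2}J_t)^\top\Gamma_tu_t$$
has norm at most $4R$, so it stays in $\mathcal B$. Integrating $J$ along it gives
$$\|u_{t+1}-(I-\Gamma_t)u_t\|\le3\zeta\|\Gamma_tu_t\|,$$
$$\|\Theta_{t+1}-\Theta_t-O^\top(u_{t+1}-u_t)\|\le4\zeta\|\Gamma_tu_t\|.\tag{10}$$

We have $q_t\ge\frac23\|\Gamma_tu_t\|^2$ and $q_t\ge(\lambda_N/C)\|u_t\|^2$. The first bound implies
$$\|(I-\Gamma_t)u_t\|\le\|u_t\|-\frac{q_t}{4\|u_t\|}.$$
The geometric mean of the two bounds implies $4\zeta\|\Gamma_tu_t\|\le q_t/(8\|u_t\|)$ for large $C_1$. Hence
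$$\|u_t\|-\|u_{t+1}\|\ge\frac{q_t}{8\|u_t\|}\ge\max\Big(4\zeta\|\Gamma_tu_t\|,\ \frac{\lambda_N}C\|u_t\|\Big).$$
This proves geometric decay. It also shows that the errors in (10) sum to at most $\|u_0\|$. Therefore
$$\|\Theta_{t+1}-\Theta_0\|\le\|u_{t+1}-u_0\|+\|u_0\|\le6R,$$
which closes the induction. For $t\ge T$, apply Lemma A.4 with $t_0=t-T$ and $e=0$.

(b) By (3), $J$ is globally $\beta$-Lipschitz with $\beta=C\sqrt{\log m/m}$. The matrices $S_t$ and $\tilde K_t$ commute, $S_t\preceq LI$, and $0\preceq\tilde K_tS_t\preceq I$. Put $q_t=r_t^\top\tilde K_tS_tr_t$. Then $\|\Theta_{t+1}-\Theta_t\|^2\le Lq_t$. For $r_t\ne0$, Taylor's formula gives
$$\|r_{t+1}\|\le\sqrt{\|r_t\|^2-q_t}+\frac{\beta Lq_t}2\le\|r_t\|-\frac{q_t}2\Big(\frac1{\|r_t\|}-\beta L\Big).$$
Here $\mathcal E(T)=\delta$, so $\beta L\|r_T\|\le CL\delta^2\le1$. By induction, $\|r_t\|$ is nonincreasing for $t\ge T$. ∎

## B. Analysis on simple function approximation

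Take $\sigma(z)=z$, uniform signs $a_l$, and independent standard Gaussian vectors $\bar w_l=(w_l,b_l)$. Train both layers and use clipping. This lies in our framework with absolute $\kappa$ and $\Lambda=1$. Constants in this section are absolute. Call $r_0$ *admissible* if $r_0=K^{1/2}u$ with $\|u\|\le1$.

**Theorem B.1 (formal version of Theorem 4.1).** *There are $c_1,L_0>0$ such that, for every integer $L\ge L_0$, each statement below holds for suitable fixed inputs with probability at least $0.9$. The suprema run over admissible $r_0$.*

*(a) For every $m$, both $\sup\|r_1^{\rm NTK}-r_1^{\rm eNTK}\|$ and $\sup\|r_1^{\rm NTK}-\bar r_1\|$ are at least $c_1\sqrt{L/m}$.*

*(b) For $m\ge4L$, $\sup\|r_1^{\rm eNTK}-\bar r_1\|\ge c_1/\sqrt m$.*

*(c) For $m\ge L_0$ and $0<h\le1/4$, $\sup\|r_1^{\rm IGA}-\bar r_1\|\ge c_1\sqrt L\,h$.*

As in Theorem A.5, the labels may depend on the initialization. Parts (a) and (b) use input dimension of order $L$, while (c) uses $d=2$. Part (b) is also an instance of IGA, with $p=1$.

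*Proof.* The network is quadratic in $\Theta$. For fixed sampled points, $r_1$ is therefore $(I-\tilde K_0S_0)r_0$ plus an even function of $r_0$. By taking the worse of $\pm r_0$, it suffices to bound the *linear part* of each difference from below.

Let $X$ have rows $N^{-1/2}(x_i^\top,1)$. Then
$$K=2XX^\top,\qquad\tilde K_0=X\Sigma X^\top,\qquad\Sigma=I+\frac1m\sum_l\bar w_l\bar w_l^\top.$$
Put $g(\lambda)=\min(L\lambda,1)$, so that $HS(H)=g(H)$.

In (a) and (b), let $d=N$ and $x_i=e_i$. Then $\Gamma=XX^\top=(I+\mathbf 1\mathbf 1^\top)/N$. Its eigenvalue is $1+1/N$ on $v=\mathbf 1/\sqrt N$ and $1/N$ on $v^\perp$. Moreover,
$$\tilde K_0=\Gamma^{1/2}(I+W)\Gamma^{1/2},$$
where $W$ is the empirical second moment of $m$ standard Gaussian vectors in $\mathbb R^N$. Below, $\chi_k$ denotes a chi variable with $k$ degrees of freedom.

(a) Take $N=L$. Both $K$ and $\tilde K_0$ dominate $I/L$, so the rule inverts them. Hence $\bar r_1$ and the linear part of $r_1^{\rm eNTK}$ vanish. The linear part of $r_1^{\rm NTK}$ is
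$$(I-\tilde K_0K^{-1})K^{1/2}u=2^{-1/2}\Gamma^{1/2}(I-W)u.$$
Pairing with $v$ shows that its largest norm is at least $2^{-1/2}\|(I-vv^\top)Wv\|$. The norm $\|(I-vv^\top)Wv\|$ is distributed as $\chi_m\chi_{N-1}/m$ with independent factors. It exceeds a small constant times $\sqrt{L/m}$ with probability at least $0.9$.

(b) Take $N=4L$ and $k=N-1\le m$. Then $g(K)\succeq I/2$ and $g(\tilde K_0)\preceq L\tilde K_0$. For a unit vector $u\perp v$, it follows that
$$u^\top\big(g(K)-g(\tilde K_0)\big)K^{1/2}u\ge\sqrt{2/N}\;\frac{1-u^\top Wu}4.\tag{11}$$

The compression of $W$ to $v^\perp$ is $Z^\top Z/m$, where $Z=(z,Z')$ is an $m\times k$ standard Gaussian matrix with first column $z$. We use the first steps of the bidiagonalization of Silverstein (1985). Put
$$y=Z'^\top z/\|z\|,\qquad u=2^{-1/2}\big(1,-y/\|y\|\big).$$
Given $z$, the part of $Z'$ orthogonal to $z$ is independent of $y$. Splitting $Zu$ along $z$ and $z^\perp$ thus gives
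$$2\|Zu\|^2=(\chi_m-\chi_{k-1})^2+\chi_{m-1}^2.$$
With probability at least $0.9$, this is at most $(\sqrt m-\sqrt k)^2+m+C\sqrt m$. For large $L_0$, that is at most $2m-\frac12\sqrt{mk}$. So $1-u^\top Wu\ge\frac14\sqrt{k/m}$, and (11) proves the claim.

(c) Let $\tau=h/\sqrt2$. Use the two groups
$$\big\{(\tfrac12,\nu),(\tfrac12+\tau,\nu)\big\},\qquad\big\{(\tfrac12,-\nu),(\tfrac12-\tau,-\nu)\big\},$$
and sample the first point of each. Put $v_+=\frac12(1,1,1,1)^\top$ and $v_-=\frac12(1,1,-1,-1)^\top$. Then $X=X_0+E$, where
$$X_0=v_+(\tfrac12,0,1)+\nu v_-e_2^\top,\qquad E=\tfrac\tau2(0,1,0,-1)^\top e_1^\top,\qquad\|E\|=\tau/\sqrt2.$$
The nonzero singular values of $X_0$ are $\sqrt5/2$ and $\nu$.

Take the admissible residual $r_0=Xe_2=\nu v_-$. It is constant on each group, so the sampled points have the largest absolute residual in their groups.

For large $L_0$, we have $\|\Sigma-2I\|\le0.4$ with probability at least $0.9$. The sampled kernel dominates $\nu^2I$, so the rule inverts it. Hence, with $^+$ denoting the pseudoinverse,
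$$y:=S_0r_0=(X_0\Sigma X_0^\top)^+r_0,\qquad\vartheta:=r_0^\top y=\|\Sigma^{1/2}X_0^\top y\|^2\in[\tfrac13,1].$$
Expanding $\tilde K_0$ gives
$$\tilde K_0y-r_0=E\Sigma X_0^\top y+X\Sigma E^\top y.$$
The first term has norm at most $2\tau$. Since $y\in\operatorname{span}(v_+,v_-)$, we have $E^\top y=\frac{\tau\vartheta}{2\nu}e_1$. Also,
$$v_+^\top X\Sigma e_1=(\tfrac12,0,1)\Sigma e_1\ge\tfrac12.$$
The linear part of $r_1^{\rm IGA}$ therefore has norm at least $\tau/(12\nu)-2\tau$.

It remains to bound $\bar r_1=(I-g(K))Xe_2$. If $\|E\|\le\nu/4$, the two leading eigenvalues of $K$ are at least $2(3\nu/4)^2\ge\nu^2$. The third singular value of $X$ is at most $\|E\|$, so $\|\bar r_1\|\le\|E\|$. Otherwise $\|\bar r_1\|\le\|r_0\|=\nu\le4\|E\|$. In both cases $\|\bar r_1\|\le3\tau$.

The linear part of $r_1^{\rm IGA}-\bar r_1$ thus has norm at least $\tau(\sqrt L/12-5)$. This proves (c) for large $L_0$. ∎

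## C. Regularity of the construction strategies

Write $\bar s_i=\sqrt{\lambda_i}$.

**Clipping and damping.** The profiles $\max(s,\nu)$ and $\sqrt{s^2+\nu^2}$ give fixed filters, which are strongly regular with $\Lambda\le\sqrt2$. The second is the Levenberg–Marquardt rule $S(H)=(H+\nu^2I)^{-1}$.

**Balancing at the $(k+1)$-th eigenvalue.** This is the EigenPro matrix, which Shi et al. use with Adam. Assume $0<\nu=\bar s_{k+1}\le1$, and use the learning rate $\vartheta/\lambda_{k+1}$ with $\vartheta\in[\frac14,1]$. Then
$$\omega_i=\vartheta^{-1/2}\max(\nu,\ \nu s_i/s_{k+1}).$$
Take $\omega(s)=\vartheta^{-1/2}\max(\nu,s)$. The ratio $\omega_i/\omega(s_i)$ lies between $1$ and $\nu/s_{k+1}$. When $\operatorname{dist}(H)\le\nu/2$, it differs from $1$ by at most $2\operatorname{dist}(H)/\nu$. The rule is thus regular with $\Lambda=2$.

With the normalized learning rate $\vartheta/s_{k+1}^2$, we get $\omega_i=\vartheta^{-1/2}\max(s_{k+1},s_i)$, which is strongly regular with $\Lambda=2$. Neither version needs a gap.

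**Balancing at the first eigenvalue.** Consider Eq. 5 of Shi et al., with range $[1,k]$ and $\eta\le1/\lambda_1$. It has $\omega_i=\eta^{-1/2}s_i/s_1$ for $i\le k$, and $\omega_i=\eta^{-1/2}$ otherwise. In general it is ambiguous when $s_k=s_{k+1}$, so assume $\gamma=\bar s_k-\bar s_{k+1}>0$.

Take $\nu=\min(1,\bar s_k/2)$. Let $\omega(s)$ equal $\eta^{-1/2}$ for $s\le\bar s_{k+1}+\gamma/3$ and $\eta^{-1/2}s/\bar s_1$ for $s\ge\bar s_k-\gamma/3$, and interpolate linearly in between. If $\operatorname{dist}(H)\le\gamma/3$, then
$$|\omega_i-\omega(s_i)|\le\eta^{-1/2}\operatorname{dist}(H)/\bar s_1.$$
The rule is strongly regular, with $\Lambda$ depending on $\eta$, $\bar s_1$, $\bar s_k$ and this single gap.

**General Lipschitz families.** Let $K\succ0$, and let the $g_i$ be Lipschitz with $0<\eta g_i(\lambda_i)\le1$. The upper bound follows from the step size condition of Shi et al. Assume that $g_i(\lambda_i)=g_j(\lambda_j)$ whenever $\lambda_i=\lambda_j$, which is automatic for a simple spectrum.

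Take $\nu=\min(1,\bar s_N)$. Interpolate linearly the values $\bar s_i/\sqrt{\eta g_i(\lambda_i)}\ge\bar s_i$ at the points $\bar s_i$, extend by constants, and take the maximum with $\max(s,\nu)$. For large $\Lambda$ this is a profile.

The function $s\mapsto s/\sqrt{\eta g_i(s^2)}$ is Lipschitz near $\bar s_i$ and agrees with the profile at $\bar s_i$. The rule is therefore strongly regular for some $\Lambda$ depending on $K$, $\eta$ and $\{g_i\}$, but not on $m$. For bounded $\|r_0\|$, Theorems A.5 and A.6(a) then give the all-time comparison stated in Section 3.3.
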